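# Morse–Sard theorem along rays and Lagrange multipliers in mathematical programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a Morse–Sard theorem, with the classical sharp exponent, for Borel mappings between Euclidean spaces. At each critical point we require only one-variable expansions of a fixed order $s>1$ along a set of rays of positive measure or of second category. In particular, the theorem applies to discontinuous mappings which are smooth on every line. We deduce Lagrange multipliers at almost every right-hand side for Gâteaux differentiable programs in $\mathbb R^N$ whose constraints are sufficiently smooth on lines and whose $p$ equality constraints are continuous in each group of $p$ variables. Under invexity assumptions, this gives saddle point criteria at almost every right-hand side without a constraint qualification.

*Keywords:* Morse–Sard theorem; Smoothness on lines; Lagrange multipliers; Saddle point

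## 1. Introduction

Let $f,g_1,\dots,g_n$ be real functions on an open set $U\subset\mathbb R^N$, and let $0\le p\le\min\{n,N\}$. For $r\in\mathbb R^n$ we study the problem

$$(P_r)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)=r_i\ \ (i\le p),\qquad g_i(x)\le r_i\ \ (p<i\le n).$$

Halkin [14] obtained a multiplier rule for data which are continuous near a minimizer $u$ and Fréchet differentiable at $u$. His assumptions have been weakened by Blot [6] and Yilmaz [21].

In [10], Duc, Hoang and Nguyen showed that smoothness on finite-dimensional slices is enough, even in a normed space. For $p=n$ they fix an $n$-dimensional subspace $F$. They assume continuity of $g=(g_1,\dots,g_n)$ along $F$, differentiability at $u$ along the $(n+1)$-dimensional subspaces containing $F$, and the regularity condition
$$Dg(u)(F)=\mathbb R^n.$$
Their data may be discontinuous at $u$.

For sufficiently smooth data, the Morse–Sard theorem makes regularity automatic for almost every $r$ (see Spingarn and Rockafellar [19]). We ask whether this remains true when the data are smooth only on slices.

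The known Morse–Sard theorems do not answer this question. Those of Federer [11], Bates [4] and Moreira [18] concern mappings of class $C^k$ or $C^{k,\alpha}$, and those of [7,13] extend to Sobolev classes. Azagra, Ferrera and Gómez-Gil [1,2] and Azagra and García-Bravo [3] gave pointwise versions. There the mapping is compared with a polynomial in all the variables, on a neighborhood of the point or on a set of density one. A mapping which is $C^\infty$ on every line need not be locally bounded, and its expansions along the lines through a point need not come from any polynomial.

In Section 2 we show that slices of dimension one suffice, with no loss of derivatives. If $N>n$ and $g$ is locally $C^{N-n,1}$ on every line, then for almost every $r$ the directional derivatives of $g$ span $\mathbb R^n$ at every point of $g^{-1}(r)$. This is a special case of Theorem 2.1, where $g$ is any Borel mapping and expansions are required only at the critical points, along a set of rays of positive measure or of second category. The rays may vary from point to point, and no uniformity in the direction is assumed. The main new step is the discrete interpolation argument of Lemma 2.1.

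We then obtain multipliers for $(P_r)$ at almost every $r$, for Gâteaux differentiable data whose constraints are smooth enough on lines and whose equality constraints are continuous in each group of $p$ variables (Theorem 2.3). In Section 3 we apply this to the invex programs of [5,10]. Unlike the multiplier rule of [10], all our results are finite-dimensional.

## 2. Critical values and Lagrange multipliers rule

We write $B(x,t)$ for an open ball, $|E|$ for the Lebesgue measure of a set $E$, and $\mathcal H^q$, $\mathcal H^q_\infty$ for Hausdorff measure and content. Let $s>1$ be real, let $d$ be the largest integer less than $s$, and let $\rho$ be an integer with $0\le\rho<\min\{N,n\}$. For $g:U\to\mathbb R^n$ and $u\in U$ we use the following terms.

(i) A vector $v\in\mathbb R^N$ is an *$s$-direction* of $g$ at $u$ if there are $a_j(u,v)\in\mathbb R^n$ such that
$$g(u+tv)=g(u)+\sum_{j=1}^d a_j(u,v)t^j+O(t^s)\qquad(t\downarrow0).$$
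The coefficients are unique, and $a_1(u,v)$ is the directional derivative. We put $a_0(u,v)=g(u)$.

(ii) A subset of $\mathbb R^N$ is *thick* if it has positive outer measure or is of second category.

(iii) The point $u$ belongs to the *critical set* $Z_{s,\rho}(g)$ if there is a subspace $Y_u\subset\mathbb R^n$ with $\dim Y_u\le\rho$ such that the $s$-directions $v$ with $a_1(u,v)\in Y_u$ form a thick set. We fix one such $Y_u$ for each $u$.

**Remark 2.1.** If $g$ is locally $C^{d,s-d}$ on every line, then every vector is an $s$-direction at every point. Such a mapping is separately continuous, hence Borel.

For an example, take $\vartheta\in C^\infty(\mathbb R)$ supported in $(1/2,2)$ with $\vartheta(1)=1$. Put $\chi(x,y)=\vartheta(y/x^2)$ for $x\ne0$ and $\chi(0,y)=0$. Then $\chi$ is smooth away from the origin and vanishes near the origin on each line through it. So $g(x,y,z)=z+\chi(x,y)$ is Gâteaux differentiable and $C^\infty$ on every line, although each of its level sets contains a point of discontinuity.

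We shall use the following known facts.

**(Y)** (Yomdin [22]; see [13, Theorem 2.3].) Let $P:\mathbb R^N\to\mathbb R^n$ be a polynomial of degree at most $d$ and let $\varepsilon>0$. Consider the points of $[-2,2]^N$ at which the $\rho$ largest singular values of $DP$ are at most $1+\varepsilon$ and the others are at most $\varepsilon$. Their image under $P$ can be covered by $C(N,n,d)(1+\varepsilon^{-\rho})$ balls of radius $4\varepsilon$.

**(M)** (Moreira [18]; see [13, Theorem 1.1].) If $\tilde g\in C^{d,s-d}(\mathbb R^N,\mathbb R^n)$, then the image of $\{\operatorname{rank}D\tilde g\le\rho\}$ is $\mathcal H^{\rho+(N-\rho)/s}$-null.

**(R)** (A consequence of the Remez inequality [8].) Let $P$ be a polynomial of degree at most $d$. If $|P|\le a$ on a subset of $B(u,t)$ having at least half its measure, then $|\partial^\alpha P(u)|\le C(N,d)\,a\,t^{-|\alpha|}$ for all $\alpha$.

**(W)** (Whitney; see [20, Chapter VI].) Let $P_u$ be polynomials of degree at most $d$, indexed by the points of a bounded set, with $|\partial^\alpha(P_u-P_{u'})(u)|\le C|u-u'|^{s-|\alpha|}$ for $|\alpha|\le d$. Then some mapping of class $C^{d,s-d}$ on $\mathbb R^N$ has Taylor polynomial $P_u$ at each $u$.

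**(K)** (Kempisty [16].) A separately continuous real function on an open subset of $\mathbb R^N$ is quasi-continuous. In particular, if it is nonpositive on a dense subset, then it is nonpositive everywhere.

The next lemma finds one polynomial which fits all the critical points of a small piece, however degenerate their position. Its last step uses Helly's theorem, as is customary in Whitney extension problems (see [12]).

**Lemma 2.1** *(Discrete interpolation lemma). Let $g:U\to\mathbb R^n$ be Borel. Then $Z_{s,\rho}(g)$ is a countable union of sets $K$, for each of which there are $C>0$ and $t_0\in(0,1]$ with the following property.*

*Let $S\subset K$ and $0<\operatorname{diam}S\le t\le t_0$. Then there are affinely independent points $u_0,\dots,u_k\in S$ and a polynomial $Q:\mathbb R^k\to\mathbb R^n$ of degree at most $d$ such that every $u\in S$ has the form $u=u_0+\sum_{i=1}^k b_i(u_i-u_0)$ with $b\in[-2,2]^k$, and*
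$$|Q(b)-g(u)|\le Ct^s,\qquad \operatorname{dist}\big(\partial_iQ(b),\{y\in Y_u:|y|\le Ct\}\big)\le Ct^s\quad(1\le i\le k).\tag{1}$$

**Proof.** Extending $g$ by zero, we may assume $U=\mathbb R^N$. Put
$$\ell=(N+1)d,\qquad \nu_0=n\binom{N+d}{d}+1,\qquad \nu=\nu_0N(\ell+1)^2\big[(N+1)(d+2)^{N+1}+1\big].$$

*Step 1. The sets $K$.* For $u\in Z_{s,\rho}(g)$ and $M\in\mathbb N$, let $E_M(u)$ be the set of $s$-directions $v$ such that $a_1(u,v)\in Y_u$, $|a_j(u,v)|\le M$ for $1\le j\le d$, and
$$\Big|g(u+tv)-\sum_{j=0}^da_j(u,v)t^j\Big|\le Mt^s\qquad\forall t\in(0,1/M].$$
The coefficients can be computed successively as limits along $t=1,\frac12,\frac13,\dots$. These limits exist on a Borel set of vectors $v$ and are Borel functions there. The vectors for which the last inequality fails form the projection of a Borel set of pairs $(v,t)$. Hence $E_M(u)$ is coanalytic, so it is measurable and has the Baire property [15, Section 21].

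For some $M$ the set $E_M(u)$ is thick. By the Lebesgue density theorem or the Baire property, there is a ball $B=B(v_0,R)$ with rational center and radius such that
$$|B\setminus E_M(u)|<2^{-N}\nu^{-1}|B|\qquad\text{or}\qquad B\setminus E_M(u)\text{ is meager}.$$
Let $K$ consist of the points $u$ with given $M$, given $B$ and a given one of these two alternatives. There are countably many such sets, and each has the following property:

$(*)$ For any family of at most $\nu$ pairs $(u,\xi)$ with $u\in K$ and $|\xi|\le R/2$, there is $v\in B(v_0,R/2)$ such that $v+\xi\in E_M(u)$ for every pair of the family.

Indeed, the excluded vectors form a set which is meager or has measure less than $2^{-N}|B|$.

Put $L=4/R$ and $t_0=\min\{1,(2LM)^{-1}\}$. All constants below depend only on $N,n,s,M,R$.

*Step 2. Turning rays into parallel lines.* Let $k$ be the dimension of the affine hull of $S$. Choose $u_0,\dots,u_k\in S$ spanning a simplex whose $k$-volume is at least half the supremum of such volumes. Let $\beta(u)\in\mathbb R^{k+1}$ be the vector of barycentric coordinates of $u\in S$. Replacing $u_i$ by $u$ multiplies the volume by $|\beta_i(u)|$, so $|\beta_i(u)|\le2$. Also $\beta(u_i)=e_i$, where $e_0,\dots,e_k$ is the standard basis.

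For a vector $v$, to be chosen in Step 3, and for $\tau\in\mathbb R^{k+1}$ with $\omega(\tau):=1+\sum_i\tau_i>0$, put
$$G(\tau)=\omega(\tau)^d\,g\Big(\frac{u_0+Ltv+\sum_i\tau_iu_i}{\omega(\tau)}\Big),\qquad \xi(u,\tau)=\frac{u_0-u+\sum_i\tau_i(u_i-u)}{Lt}.$$
Let $u\in S$, $\sum_i|\tau_i|\le1/4$ and $|\sigma|\le1/4$. Then $|\xi(u,\tau)|\le R/2$ and $\omega(\tau)+\sigma\in[1/2,3/2]$. In $G(\tau+\sigma\beta(u))$, the mapping $g$ is evaluated at
$$u+\frac{Lt}{\omega(\tau)+\sigma}\big(v+\xi(u,\tau)\big).$$
Call the pair $(u,\tau)$ *good* if $v+\xi(u,\tau)\in E_M(u)$. For a good pair we obtain, uniformly in $|\sigma|\le1/4$,
$$G(\tau+\sigma\beta(u))=\sum_{j=0}^d(Lt)^ja_j\big(u,v+\xi(u,\tau)\big)(\omega(\tau)+\sigma)^{d-j}+O(t^s).\tag{2}$$
The sum is a polynomial of degree at most $d$ in $\sigma$. Since $\xi(u,\tau)$ does not depend on $v$, property $(*)$ allows us to make any $\nu$ prescribed pairs good.

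*Step 3. Interpolation.* Fix $S'\subset S$ nonempty with at most $\nu_0$ points. Put
$$\delta=\frac1{4\ell(2N+5)},\qquad\Gamma_0=\{0,\delta,\dots,d\delta\},\qquad\Gamma=\{0,\delta,\dots,\ell\delta\}.$$
The *test points* are the points $\gamma(e_i-e_0)+\sigma\beta(u)$ with $u\in S'$, $1\le i\le k$ and $\gamma,\sigma\in\Gamma$. We choose $v$ so that the following pairs are good:

(a) the pairs $(u,\gamma(e_i-e_0))$ with $u\in S'$, $1\le i\le k$, $\gamma\in\Gamma$;

(b) the pairs $(u_i,\tau')$ with $0\le i\le k$ and $\tau'\in\prod_{j=0}^k(\Gamma_0\cup\{\tau_j\})$, where $\tau$ is a test point.

This is possible: there are at most $\nu$ pairs, and the second entry of each has $\ell^1$-norm at most $\ell\delta(2N+5)=1/4$.

Let $I_i$ be Lagrange interpolation in the variable $\tau_i$ at the nodes $\Gamma_0$, and put $P=I_0\cdots I_kG$. This polynomial has total degree at most $\ell$, and
$$G-P=\sum_{i=0}^kI_0\cdots I_{i-1}(G-I_iG).$$
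At a test point $\tau$, the $i$th term is a linear combination, with bounded coefficients, of values $(G-I_iG)(\tau')$ with $\tau'$ as in (b). Apply (2) to $u_i$ and to the point obtained from $\tau'$ by replacing $\tau'_i$ with $0$. Since $\beta(u_i)=e_i$, on the segment concerned $G$ is within $O(t^s)$ of a polynomial of degree at most $d$ in the $i$th variable. So each of these values is $O(t^s)$. Hence $P=G+O(t^s)$ at all test points.

*Step 4. Comparing coefficients.* Fix $u\in S'$ and $1\le i\le k$, and write $a_j^\gamma=a_j\big(u,v+\xi(u,\gamma(e_i-e_0))\big)$. By Step 3 and by (2) for the pairs (a),
$$P\big(\gamma(e_i-e_0)+\sigma\beta(u)\big)=\sum_{j=0}^d(Lt)^ja_j^\gamma(1+\sigma)^{d-j}+O(t^s)\qquad\forall\gamma,\sigma\in\Gamma.$$
For fixed $\gamma\in\Gamma$, the two polynomials in $\sigma$ have degree at most $\ell$, and $\Gamma$ has $\ell+1$ points. So their coefficients differ by $O(t^s)$.

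Let $H$ be the homogeneous part of degree $d$ of $P$. For $\gamma=0$, the coefficients of $\sigma^d$ give
$$H(\beta(u))=g(u)+O(t^s).$$
The coefficient of $\sigma^{d-1}$ on the left is a polynomial $c(\gamma)$ of degree at most $\ell$, and
$$c(\gamma)=d\,g(u)+Lt\,a_1^\gamma+O(t^s)\qquad\forall\gamma\in\Gamma.$$
The vector $c'(0)$ is the coefficient of $\gamma\sigma^{d-1}$, so it equals $DH(\beta(u))(e_i-e_0)$. By Lagrange's formula, $c'(0)=\sum_{\gamma\in\Gamma}w_\gamma c(\gamma)$, where the weights depend only on $\Gamma$ and have sum zero. Therefore
$$DH(\beta(u))(e_i-e_0)=Lt\sum_{\gamma\in\Gamma}w_\gamma a_1^\gamma+O(t^s).$$
Here $a_1^\gamma\in Y_u$ and $|a_1^\gamma|\le M$. Thus $Q(b)=H(1-\sum_ib_i,b_1,\dots,b_k)$ satisfies (1) for all $u\in S'$, with $C$ independent of $S$, $S'$ and $t$.

*Step 5. From $S'$ to $S$.* By (2) with $u=u_0$, the values of $G$ on $\Gamma_0^{k+1}$ are $O(1+|g(u_0)|)$. So $Q$ lies in a closed ball of the space of polynomials which does not depend on $S'$. For $u\in S$, the polynomials in this ball satisfying (1) at $u$ form a compact convex set. We have shown that any $\nu_0$ of these sets intersect, and the space has dimension less than $\nu_0$. By Helly's theorem, all of them have a common point. $\square$

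**Theorem 2.1.** *Let $U\subset\mathbb R^N$ be open, $g:U\to\mathbb R^n$ be Borel, $s>1$ and $0\le\rho<\min\{N,n\}$. Then*
$$\mathcal H^q\big(g(Z_{s,\rho}(g))\big)=0,\qquad\text{where }q=\rho+\frac{N-\rho}{s}.$$
*In particular, if $n\le N$ and also $s\ge N-n+1$, then $g(Z_{s,n-1}(g))$ is Lebesgue null.*

**Proof.** It suffices to treat one set $K$ from Lemma 2.1. As in [7,13], we use (Y) on null sets and smooth approximation on the rest. The argument at density points follows the method of Liu and Tai [17].

*Step 1. Null subsets of $K$.* Take $S$, $t$ and $Q$ as in Lemma 2.1, and regard $Q$ as a polynomial on $\mathbb R^N$ independent of the last $N-k$ variables. By (1), at each point $b$ corresponding to a point of $S$, the derivative $DQ(b)$ is within $C_1t^s$ of a linear mapping of rank at most $\rho$ and norm at most $C_1t$.

Apply (Y) to $Q/(C_1t)$ with $\varepsilon=t^{s-1}$, and use (1) again. We find that $g(S)$ is covered by $C_2t^{-\rho(s-1)}$ balls of radius $C_2t^s$. Since $sq-\rho(s-1)=N$,
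$$\mathcal H^q_\infty(g(S))\le C_3t^N.$$
This is trivially true also when $S$ has at most one point. A Lebesgue null subset of $K$ is a union of sets of diameters at most $t_j\le t_0$, with $\sum_jt_j^N$ arbitrarily small. Hence its image is $\mathcal H^q$-null.

*Step 2. Density points.* For $0<t_1\le t_0/2$, let $K'$ be the set of $u\in K$ such that
$$|\overline K\cap B(u,t)|\ge\tfrac12|B(u,t)|\qquad\forall t\in(0,t_1].$$
By the density theorem applied to $\overline K$, countably many such sets cover $K$ up to a null set. By Step 1, it remains to prove $\mathcal H^q(g(K'))=0$.

For $u\in K'$ and $t\le t_1$, apply Lemma 2.1 to $S=K\cap B(u,t)$, with $2t$ in place of $t$. The closure of $S$ has measure at least $ct^N$, so $k=N$. Let $T$ be the matrix with columns $u_i-u_0$. Then $\|T\|\le Ct$, and the inclusion $\overline S\subset u_0+T[-2,2]^N$ gives $|\det T|\ge c't^N$. Hence $\|T^{-1}\|\le C/t$. The polynomial $Q_{u,t}(x)=Q(T^{-1}(x-u_0))$ therefore satisfies
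$$|Q_{u,t}-g|\le Ct^s\ \text{ on }K\cap B(u,t),\qquad\|\Pi_uDQ_{u,t}(u)\|\le Ct^{s-1},\tag{3}$$
where $\Pi_u$ is the orthogonal projection onto $Y_u^\perp$.

If $t/2\le t'\le t$, then $|Q_{u,t}-Q_{u,t'}|\le Ct^s$ on $K\cap B(u,t')$, and by continuity on $\overline K\cap B(u,t')$. By (R),
$$|\partial^\alpha(Q_{u,t}-Q_{u,t'})(u)|\le Ct^{s-|\alpha|}.$$
Since $d<s$, summing a geometric series shows that $Q_{u,t}$ converges as $t\downarrow0$ to a polynomial $P_u$, and that $|\partial^\alpha(Q_{u,t}-P_u)(u)|\le Ct^{s-|\alpha|}$. From (3) we get
$$P_u(u)=g(u),\qquad\Pi_uDP_u(u)=0,\qquad|P_u-g|\le Ct^s\ \text{ on }K\cap B(u,t)\quad(t\le t_1).$$

Now let $u,u'\in K'$ with $0<t=|u-u'|\le t_1/2$. As $B(u,t)\subset B(u',2t)$, we have $|P_u-P_{u'}|\le Ct^s$ on $\overline K\cap B(u,t)$. By (R), the hypothesis of (W) holds on every subset of $K'$ of diameter at most $t_1/2$. On such a subset, $g$ thus agrees with a mapping $\tilde g\in C^{d,s-d}$ whose derivative at each point $u$ of the subset has range in $Y_u$. By (M), the image of the subset is $\mathcal H^q$-null. Countably many such subsets cover $K'$.

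For the last assertion, take $\rho=n-1$; then $q\le n$. $\square$

**Remark 2.2.** For integer $s$, the exponent $q$ is sharp already for mappings of class $C^s$ [11, 3.4.4].

Thickness cannot be replaced by full Hausdorff dimension. Given $\psi:[0,1)\to[0,1]$, define $g$ on $\mathbb R\times\mathbb C=\mathbb R^3$ by
$$g(x,0)=x,\qquad g(x,\varrho e^{2\pi i\theta})=\psi(\theta)\quad(\varrho>0).$$
For $c\in[0,1]$, the function $g$ equals $c$ on every ray from $(c,0)$ whose angle $\theta$ lies in $\psi^{-1}(c)$. Let $\theta_j$ be the binary digits of $\theta$, and take $\psi(\theta)=\limsup_m\frac1m\sum_{j\le m}\theta_{j^2}$. Then $g$ is Borel. Each fiber of $\psi$ has dimension one in every interval, because only a set of digits of density zero has to be prescribed. So at each point $(c,0)$, $g$ is constant along a set of directions having dimension three in every open set. The values at these points fill $[0,1]$.

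If instead all fibers of $\psi$ are Bernstein sets, then these sets of directions are thick. So Theorem 2.1 fails for arbitrary, non-Borel mappings.

We return to $(P_r)$. In view of Section 3, we allow an objective $f=\max\{f_1,\dots,f_m\}$. Put $h=(g_1,\dots,g_p)$ and consider the following assumptions.

(H1) All $f_j$ and $g_i$ are Gâteaux differentiable, with linear derivative, at every point of $U$.

(H2) The restriction of $h$ to $U\cap(x+F)$ is continuous for every $x$ and every subspace $F$ spanned by $p$ coordinate vectors.

By (H1) all the data are separately continuous, so (H2) is automatic for $p\le1$.

A *multiplier* at a feasible point $u$ of $(P_r)$ is a nonzero pair $(\mu,\lambda)\in\mathbb R^m_+\times\mathbb R^n$ such that $\lambda_i\ge0$ for $i>p$ and
$$\sum_j\mu_jDf_j(u)+\sum_i\lambda_iDg_i(u)=0,\qquad\mu_j(f_j(u)-f(u))=0,\qquad\lambda_i(g_i(u)-r_i)=0$$
for all $i$ and $j$.

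Smoothness on lines does not give the differentiability on slices used in [10], so regularity alone does not yield a multiplier. We combine the fixed point argument of [10,14] with a study of the value function, in the spirit of [9, Chapter 6]. For related uses of category and Lipschitz hypersurfaces for functions continuous on lines, see [23].

**Theorem 2.2.** *Assume* (H1) *and* (H2). *Suppose that for some $s>1$ every vector is an $s$-direction of $h$ at every point of $U$. Then for all $r$ outside a countable union of Lipschitz hypersurfaces of $\mathbb R^n$ (a countable set if $n=1$), every local minimizer of $(P_r)$ has a multiplier.*

**Proof.** We may assume $s\le2$. Let $u$ be a local minimizer of $(P_r)$ with no multiplier. Then $Dh(u)$ is onto. By Motzkin's theorem of the alternative, there is $z\in\ker Dh(u)$ such that $Df_j(u)z<0$ and $Dg_i(u)z<0$ for all active $j$ and all active $i>p$.

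Choose a rational ball $W\subset U$ containing $u$ on which $u$ is a minimizer. Let $V_W(r')\in[-\infty,\infty]$ be the infimum of $f$ over the points of $W$ which are feasible for $(P_{r'})$. Then $V_W(r)=f(u)$. Let $\Omega$ be the set of $w\in\mathbb R^n$ for which there is $\delta>0$ with
$$V_W(r+tw')<V_W(r)\qquad\text{whenever }|w'-w|<\delta,\ 0<t<\delta.$$

*Step 1. The open set $\Omega$ is dense.* Fix $w^0\in\mathbb R^n$ and $\varepsilon>0$, and choose $v^0$ with $Dh(u)v^0=(w^0_1,\dots,w^0_p)$. After adding a large multiple of $z$, we have $Df_j(u)v^0<0$ and $Dg_i(u)v^0<w_i^0$ for all active $j$ and all active $i>p$. Let $O$ be a ball about $v^0$ on which these inequalities persist and $|Dh(u)(v-v^0)|<\varepsilon$.

We consider only integers $M$ so large that $u+tO\subset W$ for $0<t\le1/M$. Each $v\in O$ satisfies, for some such $M$ and all $0<t\le1/M$,
$$\begin{gathered}|h(u+tv)-h(u)-tDh(u)v|\le Mt^s,\\ f(u+tv)\le f(u)-t/M,\qquad g_i(u+tv)\le r_i+t(w_i^0-1/M)\quad(i>p).\end{gathered}\tag{4}$$
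For the inactive indices this follows from continuity along the ray. By Baire's theorem, one $M$ serves for a dense subset of a ball $B(v^1,\delta_1)\subset O$. By (K), applied for each fixed $t$, (4) holds on the whole of this ball.

Put $w^1=(Dh(u)v^1,w^0_{p+1},\dots,w^0_n)$, so that $|w^1-w^0|<\varepsilon$. Choose a coordinate subspace $F$ which $Dh(u)$ maps bijectively onto $\mathbb R^p$, and let $\Lambda:\mathbb R^p\to F$ be the inverse. Take $0<\delta<1/M$ with $2\delta\|\Lambda\|<\delta_1$.

Let $|w-w^1|<\delta$, and let $0<t\le1/M$ satisfy $Mt^{s-1}\le\delta$. Denote by $\bar w$ the vector of the first $p$ coordinates of $w-w^1$. For $y\in\mathbb R^p$ with $|y|\le2\delta$, put $v(y)=v^1+\Lambda y$ and
$$\Psi(y)=\bar w-t^{-1}\big[h(u+tv(y))-h(u)-tDh(u)v(y)\big].$$
This mapping is continuous by (H2), and $|\Psi|\le2\delta$ by (4). By Brouwer's theorem it has a fixed point $y$. The point $x=u+tv(y)$ then satisfies $h(x)=h(u)+t(w_1,\dots,w_p)$. If $p=0$, we simply take $x=u+tv^1$.

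By (4), the point $x\in W$ is feasible for $(P_{r+tw})$ and $f(x)<f(u)$. Hence $w^1\in\Omega$.

*Step 2. The exceptional set.* By Step 1, $\Omega\cap(-\Omega)$ contains a rational vector $w\ne0$. So for some rational $\delta>0$, the point $r$ belongs to
$$A(W,w,\delta)=\{r':V_W(r'\pm tw')<V_W(r')\text{ whenever }|w'-w|<\delta,\ 0<t<\delta\}.$$
Two points of this set cannot differ by such a vector $tw'$, since $V_W$ would be smaller at each of them than at the other. Hence every subset of sufficiently small diameter lies in a Lipschitz graph over $w^\perp$. There are only countably many triples $(W,w,\delta)$, and the theorem follows. $\square$

**Theorem 2.3.** *Assume* (H1) *and* (H2). *Suppose that every vector is an $s$-direction of $g$ at every point of $U$, where $s>1$ and $s\ge N+1-\max\{p,1\}$. Then for almost every $r\in\mathbb R^n$:*

(i) *at every feasible point of $(P_r)$, the derivatives of the active constraints are linearly independent;*

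(ii) *every local minimizer of $(P_r)$ has a multiplier with $\sum_j\mu_j=1$, and this multiplier is unique if $m=1$.*

**Proof.** Let $I$ be a nonempty set of indices containing $1,\dots,p$. Let $Z_I$ be the set where the derivative of the Borel mapping $g_I=(g_i)_{i\in I}$ is not onto.

If $|I|\le N$, then $s\ge N-|I|+1$, and $g_I(Z_I)$ is null in $\mathbb R^I$ by Theorem 2.1. If $|I|>N$, we reach the same conclusion by regarding $g_I$ as a mapping on $U\times\mathbb R^{|I|-N}$. So almost every $r$ satisfies $(r_i)_{i\in I}\notin g_I(Z_I)$ for all such $I$. This gives (i).

By Theorem 2.2, for almost every $r$ each local minimizer has a multiplier. By (i), $\mu\ne0$ and $\mu$ determines $\lambda$. This gives (ii). $\square$

**Remark 2.3.** Exceptional right-hand sides do occur. With $\chi$ as in Remark 2.1 and $p=n$, take
$$f=x+\chi(x,y),\qquad g=(y-x^2,z_2,\dots,z_n)\qquad\text{on }\mathbb R^{n+1}.$$
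If $r_1=0$, then $f=x+1$ at the feasible points with $x\ne0$. So $(0,0,r_2,\dots,r_n)$ is a local minimizer, and it has no multiplier. Thus the exceptional set in Theorem 2.2 can contain a hyperplane.

**Remark 2.4.** We use the ordinary complementarity conditions. The further assertion in [10, Theorem 2.2], that all inequality constraints are active with nonzero multipliers, does not hold in general. It fails for the minimization of $x^2$ subject to $x-1\le0$.

## 3. Applications in programming problems

Let $\varphi=(\varphi_1,\dots,\varphi_m)$, $\psi=(\psi_1,\dots,\psi_m)$ and $g=(g_1,\dots,g_n)$ be Gâteaux differentiable on an open set $U\subset\mathbb R^N$, with every $\psi_j$ positive. We consider the generalized fractional problem

$$(GFP_r)\qquad\min_{x\in U}\ \max_{1\le j\le m}\frac{\varphi_j(x)}{\psi_j(x)}\quad\text{s.t.}\quad g_i(x)\le r_i\quad(1\le i\le n).$$

For $m=1$ this is a fractional program, and if also $\psi_1=1$ it is an ordinary nonlinear program. Fix $J\subset\{1,\dots,n\}$ and put
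$$X_r=\{x\in U:g_i(x)\le r_i\ \ \forall i\notin J\},\qquad\Sigma=\Big\{y\in\mathbb R^m_+:\sum_jy_j=1\Big\}.$$
The incomplete Lagrange function of Bector, Chandra and Abha [5] is
$$L_r(x,y,\lambda_J)=\frac{y\cdot\varphi(x)+\sum_{i\in J}\lambda_i(g_i(x)-r_i)}{y\cdot\psi(x)}.$$

**Definition 3.1.** Let $u\in U$ and $\eta:U\to\mathbb R^N$. A Gâteaux differentiable function $\phi$ is

(i) *pseudo-invex* at $u$ with respect to $\eta$ if $D\phi(u)\eta(x)\ge0$ implies $\phi(x)\ge\phi(u)$;

(ii) *quasi-invex* at $u$ with respect to $\eta$ if $\phi(x)\le\phi(u)$ implies $D\phi(u)\eta(x)\le0$.

The next result requires neither the rank conditions nor the differentiability on higher-dimensional slices of [10, Section 3].

**Theorem 3.1.** *Suppose that every vector is an $s$-direction of $g$ at every point of $U$, where $s>1$ and $s\ge N$. Then almost every $r\in\mathbb R^n$ has the following property.*

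*Let $u$ be optimal for $(GFP_r)$. Assume that for some $\eta$ and all $(y,\lambda)\in\Sigma\times\mathbb R^n_+$, the function $L_r(\cdot,y,\lambda_J)$ is pseudo-invex and $\sum_{i\notin J}\lambda_ig_i$ is quasi-invex at $u$ with respect to $\eta$. Then there is $(\bar y,\bar\lambda_J)\in\Sigma\times\mathbb R^J_+$ such that*
$$L_r(u,y,\lambda_J)\le L_r(u,\bar y,\bar\lambda_J)\le L_r(x,\bar y,\bar\lambda_J)\qquad\forall(x,y,\lambda_J)\in X_r\times\Sigma\times\mathbb R^J_+.$$

**Proof.** Apply Theorem 2.3 with $p=0$ and $f_j=\varphi_j/\psi_j$. For almost every $r$, each optimal point $u$ has a multiplier $(\mu,\lambda^*)$ with $\mu\in\Sigma$. We pass from it to a saddle point as in [5].

Let $\theta$ be the optimal value. Put $\bar y_j=c\mu_j/\psi_j(u)$ and $\bar\lambda=c\lambda^*$, where $c>0$ is chosen so that $\bar y\in\Sigma$. Whenever $\bar y_j>0$ we have $\varphi_j(u)=\theta\psi_j(u)$. So complementarity and the quotient rule give
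$$L_r(u,\bar y,\bar\lambda_J)=\theta,\qquad D_xL_r(u,\bar y,\bar\lambda_J)=-\frac{\sum_{i\notin J}\bar\lambda_iDg_i(u)}{\bar y\cdot\psi(u)}.$$

For $x\in X_r$ we have $\sum_{i\notin J}\bar\lambda_ig_i(x)\le\sum_{i\notin J}\bar\lambda_ig_i(u)$. Quasi-invexity yields $D_xL_r(u,\bar y,\bar\lambda_J)\eta(x)\ge0$, and pseudo-invexity then gives the right-hand inequality. The left-hand inequality holds because $g_i(u)\le r_i$ and $\varphi_j(u)\le\theta\psi_j(u)$ for all $i$ and $j$. $\square$
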